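\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Mean and Half-Difference:\\ A Short Convergence Proof for RAMPAGE+}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
RAMPAGE+, due to Luo, Sahin, Upadhyay, Sharif and Hashemi, is a variant of Extragradient (EG) that averages the operator over an antithetic pair of random points. Its main guarantee is an $\mathcal O(1/k)$ rate for root finding under co-coercivity, co-hypomonotonicity, or generalized Lipschitzness. We give a short proof of this guarantee. We write a step in terms of the mean and the half-difference of the two operator values, and bound each once. The random variable then disappears, and each regime takes a few lines. The constants improve in all three regimes, and the generalized Lipschitz bound, previously stated in expectation, holds on every sample path. The same lemma gives the rates for deterministic and stochastic convex-concave games, and those of the single-sample method RAMPAGE.
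\end{abstract}

\section{Introduction}
Minimization problems, min-max games and many other equilibrium problems ask for a zero of an operator $F:\R^p\to\R^p$. When $F$ has a rotational part, the forward step $\theta-\eta F(\theta)$ can move away from every zero. The classical remedy is Extragradient \cite{korp}, which moves to $\theta-\eta F(\theta-\eta F(\theta))$. Luo et al.\ \cite{luo} read EG as a midpoint rule for the average of $F$ over a segment, and remove the bias of this rule by sampling. Their main method draws $u_t\sim\mathrm{Unif}([0,1])$, puts $\tilde u_t=1-u_t$, and computes
\begin{equation}\label{eq:rp}\tag{RAMPAGE+}
\begin{gathered}
y_t=\theta_t-2\eta u_tF(\theta_t),\qquad
\tilde y_t=\theta_t-2\eta\tilde u_tF(\theta_t),\\
\theta_{t+1}=\theta_t-\tfrac{\eta}{2}\big(F(y_t)+F(\tilde y_t)\big).
\end{gathered}
\end{equation}

\subsection{Motivation}
The main result of \cite{luo} is the $\mathcal O(1/k)$ root-finding rate of \eqref{eq:rp}, stated for three regimes as Theorems 1--3 there. The only proofs we know are the original ones \cite[Appendices F.1--F.3]{luo}. They polarize separately at $y_t$ and at $\tilde y_t$. This produces squared norms whose weights depend on $u_t$ and can have either sign, and each regime deals with them in its own way.

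Under co-coercivity, a quadratic form that is in general indefinite is maximized over a rectangle depending on $u_t$, and the result is then maximized over $u_t$. Under co-hypomonotonicity, the norms are expanded again around $F(\theta_t)$, and the cross terms are absorbed by a weighted Young inequality. Under generalized Lipschitzness, the proof also invokes a growth inequality from \cite{chen} and integrates fractional powers of $u_t$. We show that all of these steps can be omitted.

\subsection{Proposed Idea}
Write $g=F(\theta_t)$, and write the two sampled values as
\[
F(y_t)=m+d,\qquad F(\tilde y_t)=m-d.
\]
The update uses only the mean $m$. The midpoint of $y_t$ and $\tilde y_t$ is always the EG point $\theta_t-\eta g$, so the usual distance identity for EG survives with one extra term, a multiple of $\ip dg$. The two points lie at average distance $\eta\|g\|$ from $\theta_t$, and at most $2\eta\|g\|$ apart. For an $L$-Lipschitz operator this gives
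\[
\|m-g\|\le\eta L\|g\|,\qquad \|d\|\le\eta L\|g\|,
\]
whatever $u_t$ is. Finally, co-coercivity and co-hypomonotonicity each contribute a multiple of $\|m\|^2+\|d\|^2$. Every term is thus controlled by the same two bounds, and nothing is left to optimize.

\subsection{Theoretical Contributions}
\begin{itemize}[leftmargin=*]
\item \textbf{Root-Finding Problems:} We prove Theorems 1--3 of \cite{luo} with better constants and wider ranges of step sizes, after restoring a factor $\eta^2$ that is missing from the statement of the second (Remark~\ref{rem:typo}). The whole argument is in Appendices~\ref{pf:step}--\ref{pf:gen} and uses no outside result.
\item \textbf{Games and the Single-Sample Method:} The same lemma gives the ergodic rates for convex-concave games. A symmetry then transfers the results to RAMPAGE.
\item \textbf{Variational Inequalities:} The constrained result of \cite{luo} concerns a different algorithm. We include a condensed proof so that all of the convergence theorems are covered, but we claim no new idea for it.
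\end{itemize}

\section{Preliminaries and Problem Formulation}\label{sec:prelim}
\noindent\textbf{Operator Classes:} We use the following standard conditions. Earlier work is discussed in Appendix~\ref{sec:prior}.

\begin{assumption}
Each result assumes some of the following, for all $\theta,\theta'\in\R^p$. The operator $F$ is
\begin{enumerate}[leftmargin=*]
\item $L$-Lipschitz if $\|F(\theta)-F(\theta')\|\le L\|\theta-\theta'\|$;
\item $\alpha$-symmetric $(L_0,L_1)$-Lipschitz, where $L_0,L_1\ge0$ and $\alpha\in(0,1]$, if
\[
\|F(\theta)-F(\theta')\|\le\Big(L_0+L_1\max_{v\in[\theta,\theta']}\|F(v)\|^\alpha\Big)\|\theta-\theta'\|;
\]
\item $\mu$-co-coercive, monotone, or $\rho$-co-hypomonotone if
\begin{equation}\label{eq:kappa}
\ip{F(\theta)-F(\theta')}{\theta-\theta'}\ge\kappa\|F(\theta)-F(\theta')\|^2
\end{equation}
holds with $\kappa=\mu>0$, $\kappa=0$, or $\kappa=-\rho\le0$, respectively.
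\end{enumerate}
\end{assumption}

\noindent\textbf{A Single Step:} Given $\theta,g\in\R^p$, $\eta>0$ and $s\in[-1,1]$, let
\[
y=\theta-(1+s)\eta g,\quad \tilde y=\theta-(1-s)\eta g,\quad
m=\frac{F(y)+F(\tilde y)}2,\quad d=\frac{F(y)-F(\tilde y)}2 .
\]
With $\theta=\theta_t$, $g=F(\theta_t)$ and $s=2u_t-1$, the next iterate of \eqref{eq:rp} is $\theta-\eta m$. Other choices of $g$ are needed only for noisy oracles. For a reference point $w$, put
\[
\Delta(w)=\|\theta-w\|^2-\|\theta-\eta m-w\|^2,\qquad
P(w)=\ip{F(y)}{y-w}+\ip{F(\tilde y)}{\tilde y-w}.
\]
Throughout the paper we abbreviate
\[
h=\eta L,\qquad c=1-2h-h^2 .
\]

\begin{lemma}\label{lem:step}
Let $F$ be $L$-Lipschitz on the segment $[\theta,\theta-2\eta g]$. Then, for every $w$,
\begin{gather}
\Delta(w)=\eta P(w)+\eta^2\big(\|g\|^2-\|m-g\|^2+2s\ip dg\big),\label{eq:id}\\
\|m-F(\theta)\|\le h\|g\|,\qquad \|d\|\le|s|\,h\|g\|.\label{eq:bd}
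\end{gather}
In particular, if $g=F(\theta)$, then
\begin{equation}\label{eq:desc}
\Delta(w)\ge\eta P(w)+c\,\eta^2\|g\|^2 .
\end{equation}
\end{lemma}
Appendix~\ref{pf:step} contains the proof.

\section{RAMPAGE+ and Its Simplified Analyses}\label{sec:main}
Our Theorems 1--6 correspond to Theorems 1--6 of \cite{luo}. Theorems~\ref{thm:coco}--\ref{thm:game} hold for every sequence $u_t\in[0,1]$, and hence on every sample path. The single-sample method is treated in Appendix~\ref{sec:single}.

\subsection{Root-Finding Problems}
In this subsection $\theta^*$ is any zero of $F$, and $\{\theta_t\}$ is generated by \eqref{eq:rp}. Each theorem bounds a series of nonnegative terms. Dividing the bound by $k+1$ bounds the average, and so the minimum, of the first $k+1$ terms. This is the form in which \cite{luo} states the rates.

\begin{theorem}\label{thm:coco}
Let $F$ be $L$-Lipschitz and $\mu$-co-coercive. If $\eta\le2\mu$ and $h<2-\sqrt2$, then
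\[
\sum_{t\ge0}\|F(\theta_t)\|^2\le\frac{\|\theta_0-\theta^*\|^2}{\eta^2(2-4h+h^2)} .
\]
\end{theorem}
We prove this in Appendix~\ref{pf:coco}. Theorem 1 of \cite{luo} assumes $\eta\le2\mu$ and $h<1/\sqrt3$, and has denominator $\eta^2(1-3h^2)$. It follows from ours, because $1/\sqrt3<2-\sqrt2$ and
\[
2-4h+h^2=(1-3h^2)+(1-2h)^2 .
\]

\begin{theorem}\label{thm:hypo}
Let $F$ be $L$-Lipschitz and $\rho$-co-hypomonotone, and put $r=2\rho/\eta$. If $c_\rho:=c-r(1+2h+2h^2)>0$, then
\[
\sum_{t\ge0}\|F(\theta_t)\|^2\le\frac{\|\theta_0-\theta^*\|^2}{\eta^2c_\rho} .
\]
\end{theorem}
We prove this in Appendix~\ref{pf:hypo}. In our notation, the constant that Theorem 2 of \cite{luo} assumes to be positive is $C=\frac34-r-4h^2(1+r)^2-2h^2(1+r)$. Since
\[
c_\rho=C+\big(\tfrac12-2h(1+r)\big)^2+h^2,
\]
our bound implies the one with denominator $\eta^2C$.

\begin{remark}\label{rem:typo}
Theorem 2 of \cite{luo} is printed with denominator $C$, whereas the last display of its proof gives $\eta^2C$. The factor $\eta^2$ is necessary. For $F(\theta)=2\theta$, $L=2$, $\rho=0$, $\eta=1/8$ and $k=0$, we have $C=3/8$, and the printed bound would read $4\|\theta_0\|^2\le\frac83\|\theta_0\|^2$. The same factor is missing from Theorem 8 there.
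\end{remark}

In the third regime the step size varies with $t$.

\begin{theorem}\label{thm:gen}
Let $F$ be monotone and $\alpha$-symmetric $(L_0,L_1)$-Lipschitz with $\alpha\in(0,1]$. If the step sizes $\eta_t>0$ satisfy $\eta_t\big(L_0+L_1\|F(\theta_t)\|^\alpha\big)\le\frac16$, then
\[
\sum_{t\ge0}\eta_t^2\|F(\theta_t)\|^2\le\tfrac{16}{7}\|\theta_0-\theta^*\|^2 .
\]
\end{theorem}
We prove this in Appendix~\ref{pf:gen}. Theorem 3 of \cite{luo} takes $\alpha<1$ and $\eta_t=\nu/(K_0+C_\alpha\|F(\theta_t)\|^\alpha)$, with parameters that satisfy
\[
K_0=\big(2^{\alpha^2/(1-\alpha)}+1\big)L_0\ge L_0,\qquad
C_\alpha\ge2^{\alpha^2/(1-\alpha)}L_1\ge L_1,\qquad
\nu\le\tfrac{\sqrt6}{16}<\tfrac16 .
\]
These step sizes meet our hypothesis. The bound in \cite{luo} is in expectation, with $4$ in place of $16/7$, and is accompanied by convergence in probability of the best residual. Since $x\mapsto x/(K_0+C_\alpha x^\alpha)$ is positive and increasing on $(0,\infty)$, Theorem~\ref{thm:gen} gives the stronger conclusion that $F(\theta_t)\to0$ on every sample path.

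\subsection{Monotone Variational Inequality Problems}
Let $\Pi$ be the projection onto a closed convex set $\mathcal X$. Let $\theta^*\in\mathcal X$ satisfy $\ip{F(\theta^*)}{v-\theta^*}\ge0$ for all $v\in\mathcal X$. The symmetrically scaled method of \cite{luo} is
\begin{equation}\label{eq:ss}\tag{SS-RAMPAGE+}
\begin{gathered}
y_t=\Pi\big(\theta_t-2\eta u_tF(\theta_t)\big),\qquad
\tilde y_t=\Pi\big(\theta_t-2\eta\tilde u_tF(\theta_t)\big),\\
\theta_{t+1}=\Pi\big(\theta_t-\eta u_tF(y_t)-\eta\tilde u_tF(\tilde y_t)\big).
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:vi}
Let $F$ be $L$-Lipschitz and monotone, and let $h<\frac12$. For arbitrary $u_t,\tilde u_t\in[0,1]$, the iterates of \eqref{eq:ss} satisfy
\[
\sum_{t\ge0}\frac{\|\theta_t-y_t\|^2+\|\theta_t-\tilde y_t\|^2}{2}\le\frac{\|\theta_0-\theta^*\|^2}{1-4h^2} .
\]
\end{theorem}
The choices $\tilde u_t=1-u_t$ and $\tilde u_t=u_t$ give Theorems 4 and 10 of \cite{luo}. As in that paper, the proof (Appendix~\ref{pf:vi}) averages Korpelevich's estimate over the two points.

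\subsection{Application to Min-Max Games}
Let $f(x,z)$ be convex in $x$ and concave in $z$, and let $F=(\nabla_xf,-\nabla_zf)$ be $L$-Lipschitz. Fix a reference point $w=(x,z)$, and define
\[
\Phi(x',z')=f(x',z)-f(x,z'),\qquad
\hat\theta_k=\frac1{2(k+1)}\sum_{t=0}^k(y_t+\tilde y_t).
\]

\subsubsection{Deterministic Games}
\begin{theorem}\label{thm:game}
If $h\le\sqrt2-1$, then the iterates of \eqref{eq:rp} satisfy
\[
\Phi(\hat\theta_k)\le\frac{\|\theta_0-w\|^2}{2\eta(k+1)} .
\]
\end{theorem}
We prove this in Appendix~\ref{pf:game}. Theorem 5 of \cite{luo} is the same bound on the smaller range $h\le(\sqrt3-1)/2$.

\subsubsection{Stochastic Games}
\begin{assumption}\label{ass:sfo}
The evaluations of $F$ at $\theta_t$, $y_t$ and $\tilde y_t$ are replaced by three oracle calls, each with a fresh independent sample $\xi$. At every point $v$, the oracle satisfies $\E\hat F(v,\xi)=F(v)$ and $\E\|\hat F(v,\xi)-F(v)\|^2\le\sigma^2$.
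\end{assumption}

\begin{theorem}\label{thm:sfo}
Under Assumption~\ref{ass:sfo}, if $h<\sqrt2-1$, then
\[
\E\,\Phi(\hat\theta_k)\le\frac{\|\theta_0-w\|^2}{2\eta(k+1)}+\frac\eta2\Big(\frac32+\frac{h^2}{c}\Big)\sigma^2 .
\]
\end{theorem}
We prove this in Appendix~\ref{pf:sfo}. Theorem 6 of \cite{luo} assumes $h^2\le9/88$ and has $22/3$ in place of $1/c$. On that range $h<1/3$, so $1/c<9/2<22/3$.

\section{Conclusion}
The unconstrained guarantees of RAMPAGE+ follow from one distance identity and two Lipschitz bounds, for the mean and the half-difference of the sampled values. The sampling enters only through the fact that the two points lie symmetrically about the EG point, within the exploration segment. This explains why the bounds for exact oracles hold on every sample path. We do not claim that our ranges of step sizes are optimal.

\appendix
\section{Related Work}\label{sec:prior}
\noindent\textbf{RAMPAGE and RAMPAGE+:} The algorithms, the settings and the rates are due to Luo et al.\ \cite{luo}. The closest precedent for Lemma~\ref{lem:step} is their proof for deterministic games \cite[Appendix F.6]{luo}. It also expands around the midpoint of the pair, contains \eqref{eq:id} in other notation, and reaches \eqref{eq:desc} with $1-2h-2h^2$ in place of $c$. They use this expansion for that theorem only. Our contribution is to show that, together with \eqref{eq:bd}, it replaces their separate arguments for root finding, noisy oracles and the single-sample method, with no loss in any constant.

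\medskip\noindent\textbf{Extragradient and Inexact Proximal Steps:} Telescoping the squared distance goes back to Korpelevich \cite{korp}, and the ergodic argument for games follows Nemirovski \cite{nem}. Identity \eqref{eq:id} is of the kind that underlies the hybrid proximal extragradient method \cite{ss,ms}. In that language, its extra term is the error given by the transportation formula \cite{bss} for an average of two points of the graph of $F$. Our root-finding proofs use \eqref{eq:kappa} only with $\theta'=\theta^*$. For $\kappa<0$ this is the weak Minty condition of \cite{ddj}.

\medskip\noindent\textbf{Generalized Lipschitzness:} The analyses in \cite{luo,cl,gl,chu} remove the maximum from the $\alpha$-symmetric condition by means of an inequality of Chen et al.\ \cite{chen}. We keep the maximum and bound it in terms of itself. The principle behind this, that the gradient norm grows by at most a constant factor along a suitably short step, is familiar in minimization \cite{zhang,li}.

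\section{Proofs of the Results Stated in Sections \ref{sec:prelim} and \ref{sec:main}}
We fix an iteration and drop its index. Along a run, the decreases $\|\theta_t-w\|^2-\|\theta_{t+1}-w\|^2$ have partial sums at most $\|\theta_0-w\|^2$. It is therefore enough to bound one decrease from below.

\subsection{Proof of Lemma \ref{lem:step}}\label{pf:step}
\begin{proof}
Substituting $F(y)=m+d$, $F(\tilde y)=m-d$ and the definitions of $y,\tilde y$ gives
\[
P(w)=2\ip m{\theta-w}-2\eta\ip{m+sd}{g}.
\]
Hence
\[
\Delta(w)=2\eta\ip m{\theta-w}-\eta^2\|m\|^2
=\eta P(w)+\eta^2\big(2\ip mg-\|m\|^2+2s\ip dg\big),
\]
which is \eqref{eq:id}. The points $\theta,y,\tilde y$ lie on the segment, so
\[
\|m-F(\theta)\|\le\tfrac L2\big(\|y-\theta\|+\|\tilde y-\theta\|\big)=h\|g\|,
\qquad
\|d\|\le\tfrac L2\|y-\tilde y\|=|s|\,h\|g\| .
\]
Inserting these bounds in \eqref{eq:id}, with $|s|\le1$, gives \eqref{eq:desc}.
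\end{proof}

\subsection{Proof of Theorem \ref{thm:coco}}\label{pf:coco}
\begin{proof}
Co-coercivity and $2\mu\ge\eta$ give
\[
P(\theta^*)\ge\mu\big(\|m+d\|^2+\|m-d\|^2\big)\ge\eta\big(\|m\|^2+\|d\|^2\big).
\]
Insert this in \eqref{eq:id}. The term $\|m\|^2$ cancels, and $\|d\|^2$ completes a square:
\[
\frac{\Delta(\theta^*)}{\eta^2}\ge\|g\|^2+2\ip{m-g}{g}+\big(\|g\|-\|d\|\big)^2
\ge\big(1-2h+(1-h)^2\big)\|g\|^2 .
\]
The last step uses \eqref{eq:bd} and $h\le1$. The coefficient equals $2-4h+h^2$, which is positive for $h<2-\sqrt2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hypo}}\label{pf:hypo}
\begin{proof}
Co-hypomonotonicity and \eqref{eq:bd} give
\[
P(\theta^*)\ge-2\rho\big(\|m\|^2+\|d\|^2\big)\ge-\eta r\big((1+h)^2+h^2\big)\|g\|^2 .
\]
By \eqref{eq:desc}, $\Delta(\theta^*)\ge c_\rho\eta^2\|g\|^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gen}}\label{pf:gen}
\begin{proof}
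Let $N$ be the maximum of $\|F\|$ on $[\theta,\theta-2\eta g]$. On this segment $F$ is Lipschitz with constant $L=L_0+L_1N^\alpha$. With $h=\eta L$, it follows that $N\le(1+2h)\|g\|$. Since $\alpha\le1$,
\[
h=\eta(L_0+L_1N^\alpha)\le(1+2h)\,\eta\big(L_0+L_1\|g\|^\alpha\big)\le\tfrac16(1+2h).
\]
Thus $h\le\frac14$ and $c\ge\frac7{16}$. Monotonicity gives $P(\theta^*)\ge0$, so \eqref{eq:desc} gives $\Delta(\theta^*)\ge\frac7{16}\eta^2\|g\|^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:vi}}\label{pf:vi}
\begin{proof}
Let $\theta^+$ be the next iterate, and put $\tau=2\eta u$ and $\tilde\tau=2\eta\tilde u$. Define
\[
Q=\|\theta-\theta^+\|^2+2\tau\ip{F(y)}{\theta^+-\theta^*},
\]
and define $\tilde Q$ in the same way from $\tilde\tau,\tilde y$. Recall that $\ip{a-\Pi a}{v-\Pi a}\le0$ for $v\in\mathcal X$. Applied to the projection defining $\theta^+$, with $v=\theta^*$, this gives
\[
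\|\theta-\theta^*\|^2-\|\theta^+-\theta^*\|^2
=\|\theta-\theta^+\|^2+2\ip{\theta-\theta^+}{\theta^+-\theta^*}\ge\tfrac12(Q+\tilde Q).
\]
Applied to the projection defining $y$, with $v=\theta^+$, it gives $\tau\ip{F(\theta)}{\theta^+-y}\ge\ip{\theta-y}{\theta^+-y}$. Also $\ip{F(y)}{y-\theta^*}\ge\ip{F(\theta^*)}{y-\theta^*}\ge0$. So, with $e=\tau(F(y)-F(\theta))$,
\begin{align*}
Q&\ge\|\theta-\theta^+\|^2+2\ip{\theta-y+e}{\theta^+-y}\\
&=\|\theta-y\|^2+\|\theta^+-y+e\|^2-\|e\|^2\ \ge\ (1-4h^2)\|\theta-y\|^2 .
\end{align*}
In the same way, $\tilde Q\ge(1-4h^2)\|\theta-\tilde y\|^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:game}}\label{pf:game}
\begin{proof}
Because $f$ is convex-concave, $\Phi$ is convex and $\Phi(v)\le\ip{F(v)}{v-w}$ for all $v$. Write $P_t$ for $P$ at iteration $t$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
2(k+1)\,\Phi(\hat\theta_k)\le\sum_{t=0}^kP_t(w).
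\end{equation}
For $h\le\sqrt2-1$ we have $c\ge0$, so $\eta P(w)\le\Delta(w)$ by \eqref{eq:desc}. The right side of \eqref{eq:jensen} is therefore at most $\|\theta_0-w\|^2/\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sfo}}\label{pf:sfo}
\begin{proof}
All iterates have finite second moments, by induction and Lipschitz continuity. Apply Lemma~\ref{lem:step} with $g=\hat F(\theta,\xi)$, and let $\delta=\|g-F(\theta)\|$. Then $\|m-g\|\le h\|g\|+\delta$. Since $c>0$, completing the square gives
\begin{equation}\label{eq:noise}
\frac{\Delta(w)-\eta P(w)}{\eta^2}\ge c\|g\|^2-2h\delta\|g\|-\delta^2\ge-\Big(1+\frac{h^2}c\Big)\delta^2 .
\end{equation}
The actual next iterate is $\theta-\eta(m+\varepsilon)$, where $\varepsilon$ is the average of the other two oracle errors. Given $\theta,g,s$, it has mean zero and second moment at most $\sigma^2/2$. It thus lowers the expected decrease by at most $\eta^2\sigma^2/2$. As $\E\delta^2\le\sigma^2$,
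\[
\eta\,\E P_t(w)\le\E\|\theta_t-w\|^2-\E\|\theta_{t+1}-w\|^2+\eta^2\Big(\frac32+\frac{h^2}c\Big)\sigma^2 .
\]
Sum over $t\le k$ and use \eqref{eq:jensen}.
\end{proof}

\section{RAMPAGE and Its Simplified Analyses}\label{sec:single}
The single-sample method RAMPAGE sets $\theta_{t+1}=\theta_t-\eta F(y_t)$. Here each $u_t$ is uniform on $[0,1]$ and independent of all other samples, and $\hat\theta_k$ denotes the average of $y_0,\dots,y_k$. Put $c'=1-\frac23h-\frac43h^2$.

\begin{proposition}
The following results hold for RAMPAGE, with their left sides taken in expectation:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Theorem~\ref{thm:coco} on the range $\eta\le2\mu$, $h<\frac34$, with $2-\frac83h$ in place of $2-4h+h^2$;
\item Theorem~\ref{thm:hypo}, with $c'_\rho=c'-r(1+2h+\frac43h^2)$ in place of $c_\rho$;
\item Theorem~\ref{thm:gen}, when $\eta_t$ is a function of $\theta_t$, with $\frac43$ in place of $\frac{16}7$;
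\item Theorems~\ref{thm:game} and~\ref{thm:sfo} on the range $h\le\frac12$, with $2+3h^2$ in place of $\frac32+h^2/c$.
\end{enumerate}
\end{proposition}

\begin{proof}
The decrease is now $\Delta'(w)=\|\theta-w\|^2-\|\theta-\eta(m+d)-w\|^2$. The reflection $s\mapsto-s$ preserves the law of $s$, fixes $m$, and negates $d$. Hence $\E_s\Delta'=\E_s[\Delta-\eta^2\|d\|^2]$. Lemma~\ref{lem:step} and $\E s^2=\frac13$ give
\begin{equation}\label{eq:single}
\E_s\Delta'\ge\eta\,\E_sP+\eta^2\,\E_s\Big[\big(1-\tfrac23h\big)\|g\|^2-\|m-g\|^2-\|d\|^2\Big],
\qquad \E_s\|d\|^2\le\tfrac13h^2\|g\|^2 .
\end{equation}
So \eqref{eq:desc} holds for $\Delta'$ on average over $s$, with $c'$ in place of $c$. The same is true of \eqref{eq:noise} when $c'>0$.

For (i), insert $P\ge\eta(\|m\|^2+\|d\|^2)$ in \eqref{eq:single}. This gives
\[
\E_s\Delta'/\eta^2\ge2\E_s\ip mg-\tfrac23h\|g\|^2\ge\big(2-\tfrac83h\big)\|g\|^2 .
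\]
For (ii), use $\E_sP\ge-\eta r\big((1+h)^2+\frac13h^2\big)\|g\|^2$. For (iii), the number $h\le\frac14$ of Appendix~\ref{pf:gen} does not depend on $s$, and it gives $c'\ge\frac34$. For (iv), we have $c'\ge\frac13$ and, by the reflection, $\E_sP(w)\ge2\E_s\Phi(y)$. The proofs in Appendices~\ref{pf:game} and~\ref{pf:sfo} then apply, with $\E\|\varepsilon\|^2\le\sigma^2$ because the update uses one oracle call.
\end{proof}

These bounds imply Theorems 7--9, 11 and 12 of \cite{luo}. Theorem 7 there assumes $h<1/\sqrt2<\frac34$ and has the constant $1-2h^2$, which is smaller than ours by $2(h-\frac23)^2+\frac19$. Theorem 8 has the constant $C'=\frac12-r-\frac43h^2(1+r)-\frac83q^2$, where $q=h(1+r)$, and
\[
c'_\rho-C'\ge\tfrac12-2q+\tfrac83q^2=\tfrac83\big(q-\tfrac38\big)^2+\tfrac18 .
\]
Theorem 9 uses the step sizes described after Theorem~\ref{thm:gen} with $\nu\le\frac18$, and has the constant $4$. Its convergence claim follows because the series in (iii) is almost surely finite. Theorem 11 is the first half of (iv). Theorem 12 assumes $h^2\le1/8.8$ and has the larger noise factor $2+4.4h^2$.

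\end{document}
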